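\documentclass[a4paper]{amsart}

\usepackage{amssymb, amsfonts, amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\ensuremath{\mathbb{E}}}
\renewcommand{\P}{\ensuremath{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bb}{\overline{B}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Departures in an $M/G/1$ PS queue, uniformly in the load]{On the departures seen by a customer in a light-tailed $M/G/1$ Processor Sharing queue, uniformly in the load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the number $\delta$ of departures that take place during the sojourn of a tagged customer in a stationary processor sharing queue with load $\rho$. For exponential service times and fixed $\rho$, Guillemin and Quintuna found the behavior of $\P(\delta=j)$ for large $j$. We determine this behavior uniformly in $\rho\in(0,1)$, for every service time distribution whose tail is an exponential multiplied by a regularly varying function of index larger than $-1$. This class contains the gamma and phase-type distributions. We deduce that, in this class, the fixed load formula is asymptotically correct if and only if $j(1-\rho)^{9/2}\to\infty$, and we compute its error at the threshold. Under a weaker tail condition, we obtain a less explicit formula, also uniform in $\rho$, with relative error $O(\exp(-cj^{1/3}))$. For exponential service times, we express $\P(\delta=j)$ as a single integral of a positive elementary function.
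\end{abstract}

\maketitle

\section{Introduction}

Under the processor sharing (PS) discipline~\cite{Kleinrock}, the capacity of a server is split equally among the customers present. The Laplace transform of the sojourn time of a customer with a given service requirement was found in~\cite{Coffman} for the $M/M/1$-PS queue and in~\cite{Ott,Yashkov} for the $M/G/1$-PS queue. For the $M/M/1$-PS queue, the tail of the unconditional sojourn time follows from Flatto's analysis of service in random order~\cite{Flatto,Borst}. Logarithmic asymptotics for more general light-tailed queues are given in~\cite{MZ}.

Guillemin and Quintuna~\cite{GQ} considered the numbers $\alpha$ of arrivals and $\delta$ of departures during the sojourn of a tagged customer in the stationary $M/M/1$-PS queue. By means of Pollaczek polynomials, they showed that $\alpha$ and $\delta$ have the same distribution and wrote it as a double series of integrals. They then proved that, for a fixed load $\rho$ and $j\to\infty$,
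\begin{equation}
\label{GQformula}
\P(\delta=j)\sim \frac{4}{1-\rho}\,e^{2\frac{1+\rho}{1-\rho}}\sqrt{\frac83\Big(\frac\pi2\Big)^{\frac53}}\;
j^{-\frac56}\,e^{-3(\frac\pi2)^{\frac23}j^{\frac13}}\left(\frac{4\rho}{(1+\rho)^2}\right)^{j}.
\end{equation}
They also observed numerically that the convergence deteriorates as the load increases. This raises two questions: for which pairs $(\rho,j)$ is Equation~\eqref{GQformula} correct, and what replaces it for the others?

The closest earlier results concern the sojourn time rather than $\delta$. Morrison~\cite{Morrison} expanded its distribution for the $M/M/1$-PS queue in heavy traffic, notably on the time scales $(1-\rho)^{-1}$ and $(1-\rho)^{-3}$. Zhen and Knessl~\cite{ZK} derived such expansions, and fixed load expansions, for $M/G/1$-PS queues with light-tailed service densities. These works treat one scale at a time. For a fixed service requirement, Egorova and Zwart~\cite{EZ} proved exponential asymptotics when service times are exponential, when the load is high or when the requirement is small. For the FIFO queue with heavy tails, approximations that are uniform in the load are established in~\cite{OBG}.

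In this paper, we answer both questions for the $M/G/1$-PS queue whenever the tail of the service time is of the form $\ell(x)e^{-\mu x}$, with $\ell$ regularly varying of index larger than $-1$. Our main result, Proposition~\ref{main}, gives an explicit equivalent of $\P(\delta=j)$ as $j\to\infty$ while $\rho$ varies arbitrarily in $(0,1)$. Equation~\eqref{GQformula} is a special case. Corollary~\ref{threshold} shows that this equation holds if and only if $j(1-\rho)^{9/2}\to\infty$, which is far beyond the scale $(1-\rho)^{-3}$ of the heavy traffic expansions. To our knowledge, both statements are new even for exponential service times. They rest on a formula with a uniform, stretched exponential error, which holds under a weaker tail condition (Proposition~\ref{onepole}). In the exponential case we also replace the double series of~\cite{GQ} by one integral (Proposition~\ref{mm1}).

Several of our tools come from earlier work. We use the representation of the PS queue by a branching process~\cite{Yashkov,Grishechkin,Kitaev} and Lambert's coding of this process by a L\'evy process~\cite{Lambert}, which was applied to PS queues in~\cite{LSZ}. The generating function of Lemma~\ref{gf} is a counting analogue of the transform of~\cite{Ott,Yashkov}, in the form used in~\cite{ZK}. Isolating a dominant pole and then applying Laplace's method to the service requirement is also the strategy of~\cite{ZK}, where heavy traffic versions of our Equations~\eqref{deflambda} and~\eqref{defphi} appear. Our main technical contribution is a control of this pole, and of the remainder, which is uniform in both the load and the service requirement.

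The paper proceeds as follows. Section~\ref{model} describes the model and gives the conditional generating function of $\delta$. Its dominant pole is studied in Section~\ref{spectral}. The distribution of $\delta$ and its uniform asymptotics are obtained in Section~\ref{distributions}. Section~\ref{accuracy} determines the range of validity of the fixed load formula, and Section~\ref{conclusion} contains final remarks.

\section{Model description}
\label{model}

\subsection{Assumptions and notation}

Customers arrive according to a Poisson process with rate $\rho\in(0,1)$, and we set $\eps=1-\rho$. Their service requirements are independent copies of a random variable $B>0$ with mean $1$. The distribution of $B$ is fixed, whereas $\rho$ may vary. We write $\Bb(x)=\P(B>x)$ and $M(t)=\E e^{tB}$, and we assume throughout that
\begin{itemize}
\item[(H1)] there exist $\mu_0>\theta_0>0$ and $C_0$ such that $\Bb(x+y)\le C_0e^{-\mu_0y}\,\Bb(x)$ for all $x,y\ge0$, and $\theta_0M'(\theta_0)=M(\theta_0)$.
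\end{itemize}
For the closed form asymptotics we shall require that
\begin{itemize}
\item[(H2)] $\Bb(x)=\ell(x)e^{-\mu x}$, where $\mu>0$ and $\ell$ is regularly varying at infinity with index larger than $-1$.
\end{itemize}
Gamma and phase-type distributions satisfy (H2). Moreover, (H2) implies (H1). Indeed, $M(t)\to\infty$ as $t\uparrow\mu$, so that $tM'(t)/M(t)$ takes the value $1$ at some $\theta_0<\mu$, and Potter's bounds~\cite[Theorem~1.5.6]{BGT} allow any $\mu_0\in(\theta_0,\mu)$. Condition (H1) also holds for bounded service times and for Weibull distributions with shape parameter larger than~$1$.

The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$ and $\asymp$, never depend on $\rho$, $x$ or $j$.

For $\rho\in[0,1]$, the strictly convex function $\Lambda(t)=\log M(t)-\log(\rho+t)$ has its minimum at the point $\theta=\theta(\rho)\in[0,\theta_0]$ such that $(\rho+\theta)M'(\theta)=M(\theta)$. We set
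\begin{equation}
\label{param}
\sigma^2=\Lambda''(\theta),\qquad \gamma=\frac{\Lambda'''(\theta)}{3\sigma^2},\qquad
\zeta_*=\frac{\rho+\theta}{M(\theta)},\qquad r=\frac{\rho}{\zeta_*}.
\end{equation}
These are smooth functions of $\rho\in[0,1]$, with $\sigma^2\asymp1$ and $\zeta_*\asymp 1$. Since $\theta(1)=0$ and $\theta'(\rho)=-(\rho+\theta)^{-2}\sigma^{-2}$, we have
\begin{equation}
\label{thetaeps}
\theta\asymp\eps,\qquad\text{and}\qquad \sigma^2\to\E B^2,\quad \theta\sim\frac{\eps}{\E B^2}\quad\text{as }\rho\to1 .
\end{equation}
The ratio $V=(\zeta_*-\rho)/\theta^2$ is positive and continuous on $[0,1)$ and tends to $\E B^2/2$ as $\rho\to1$. Hence
\begin{equation}
\label{defA}
A\stackrel{def}{=}\frac{\eps\,\zeta_*\sigma^4}{2V^2}=\frac{\eps\, r\,\sigma^4\theta^4}{2\rho(1-r)^2}\asymp\eps .
\end{equation}

\subsection{Arrivals and departures}

A tagged customer with service requirement $B$ enters the stationary queue. We denote by $\alpha$ and $\delta$ the numbers of other customers who arrive and leave during its sojourn, and by $\P_x$, $\E_x$ the probability and expectation given $B=x$. Let $X$ be the L\'evy process that decreases at unit speed and makes upward jumps distributed as $B$ at rate $\rho$. We use four known facts.
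\begin{enumerate}
\item The tagged customer finds $n$ customers with probability $\eps\rho^n$. Their residual requirements are independent, with density $\Bb$~\cite[Section~3.3]{Kelly}.
\item If time is measured by the amount of service given to each customer present, the queue becomes, until it empties, a branching process. Each individual lives for its (residual) requirement and gives birth at rate $\rho$~\cite{Kitaev,LSZ}.
\item The family of an ancestor with lifetime $y$ is coded by the process $X$ started from $y$ and stopped when it hits $0$. Each descendant corresponds to one jump, which goes from its birth time to its death time~\cite{Lambert}.
\item Started from $0$, the process $X$ enters $(0,\infty)$ with probability $\rho$, and the entrance point then has density $\Bb$~\cite[Chapter~VIII]{Asmussen}.
\end{enumerate}
By the first and the last of these facts, the successive returns of $X$ to $(0,\infty)$ code the families of the customers found by the tagged one. Thus, under $\P_x$, we may take for $\alpha$ (respectively $\delta$) the total number of jumps starting (respectively ending) in $(0,x)$ of the process $X$ started from $x$ and never stopped. Both numbers are finite, because $X$ drifts to $-\infty$.

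The equality in distribution found in~\cite{GQ} extends at once; it can also be seen as a consequence of reversibility~\cite{Kelly}.

\begin{lemma}
\label{equal}
For every $x>0$, the variables $\alpha$ and $\delta$ have the same distribution under $\P_x$. This distribution is stochastically nondecreasing in $x$.
\end{lemma}

\begin{proof}
As $X$ has no downward jumps, the laws of the two counts are unchanged if $X$ starts from any $y\ge x$. This gives the monotonicity. Let $\mathcal E$ be exponential with rate $\rho$ and independent of $B$. Let $Q_y$ be the law of the number of visits to $(0,x)$ of a random walk started from $y$ with steps distributed as $B-\mathcal E$. The end points of the jumps of $X$ form such a walk, so $\delta$ has law $Q_y$ for every $y\ge x$. The starting points form such a walk started from $y-\mathcal E$, so $\alpha$ has law $\E Q_{y-\mathcal E}$. We conclude by letting $y\to\infty$.
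\end{proof}

All the results below on $\delta$ therefore hold for $\alpha$ as well. With $B_0,B_1,\ldots$ independent copies of $B$, define
\begin{align*}
W(\zeta,x)&=\sum_{n\ge0}\frac{(-\zeta)^n}{n!}\int_0^x\E(x-y-B_0-\cdots-B_n)^+\,y^ne^{\rho y}\,dy,\\
F(\zeta,x)&=\eps+(\rho-\zeta)x+(\rho-\zeta)^2W(\zeta,x).
\end{align*}
These functions are entire in $\zeta$. Termwise integration gives
\begin{equation}
\label{Wprop}
|W(\zeta,x)|\le x^2e^{(1+|\zeta|)x},\qquad
\int_0^\infty e^{tx}W(\zeta,x)\,dx=-\frac{M(t)}{t^2\Delta(t)}
\end{equation}
for $\Re t<-1-|\zeta|$, where $\Delta(t)=\rho+t-\zeta M(t)$.

\begin{lemma}
\label{gf}
For $x>0$ and $|z|\le1$, we have $\E_xz^{\delta}=\eps/F(\rho z,x)$.
\end{lemma}

\begin{proof}
It is enough to treat $\alpha$ and $z\in(0,1)$. Let $\zeta=\rho z$, and let $u(y)$ be the mean of $z^\alpha$ when $X$ starts from $x-y$. Then $u(y)=u(0)>0$ for $y\le0$, and $u(y)\to1$ as $y\to\infty$. Conditioning on the first jump shows that $u$ is Lipschitz and that, almost everywhere,
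$$
u'(y)=\rho u(y)-\zeta\,\E u(y-B)\ \text{ on }(0,x),\qquad u'(y)=\rho u(y)-\rho\,\E u(y-B)\ \text{ on }(x,\infty).
$$
By the second equation, $J(y)=u(y)-\rho\int_0^\infty u(y-s)\Bb(s)\,ds$ is constant on $[x,\infty)$. Hence $J(x)=J(\infty)=\eps$.

By the first equation, $u=u(0)(1+g)$ on $(-\infty,x]$, where $g$ vanishes on $(-\infty,0]$ and solves $g'(y)=\rho-\zeta+\rho g(y)-\zeta\,\E g(y-B)$ on $(0,\infty)$. This Volterra equation has a unique solution, which grows at most exponentially. With $\beta=M(-s)$, its Laplace transform is $(\rho-\zeta)/(s(s-\rho+\zeta\beta))$. Now $J(x)/u(0)=\eps+g(x)-\rho\,(g*\Bb)(x)$. As a function of $x$, the right-hand side has Laplace transform
\begin{equation}
\label{Fhat}
\frac\eps s+\frac{(\rho-\zeta)(s-\rho+\rho\beta)}{s^2(s-\rho+\zeta\beta)}
=\frac\eps s+\frac{\rho-\zeta}{s^2}+\frac{(\rho-\zeta)^2\beta}{s^2(s-\rho+\zeta\beta)} .
\end{equation}
By Equation~\eqref{Wprop}, this is the transform of $F(\zeta,\cdot)$. Thus $u(0)F(\zeta,x)=\eps$.
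\end{proof}

\section{Properties of the dominant pole}
\label{spectral}

\subsection{Bounded service requirements}

\begin{lemma}
\label{small}
For every $x>0$, the function $F(\cdot,x)$ has a unique zero $\zeta_x$ of smallest modulus. This zero is real, simple and larger than $\rho$. Set
\begin{equation}
\label{defq}
q(x)=\frac{\rho}{\zeta_x},\qquad \kappa(x)=-\frac{\eps}{\zeta_x\,\partial_\zeta F(\zeta_x,x)} .
\end{equation}
The function $q$ is nondecreasing. For every $x_0\ge1$ there is $j_0$ such that, for $0<x\le x_0$ and $j\ge j_0$, and with constants depending on $x_0$,
$$
\P_x(\delta=j)=\kappa(x)q(x)^j\big(1+O(e^{-cj})\big),\qquad \kappa(x)\asymp1-q(x).
$$
\end{lemma}

\begin{proof}
Let $x-Y_1,x-Y_2,\ldots$ be the starting points of the successive jumps of $X$ from $(0,x)$, and let $Y_0=0$. Then $(Y_i)$ is a killed Markov chain on $[0,x)$. If $K$ is its kernel, then $\P_x(\alpha\ge j)=K^j1(0)$ and $\P_x(\alpha=j)=K^j(1-K1)(0)$. We claim that, for $j_0=\lceil2x_0\rceil+1$, the kernel $K^{j_0}$ has a positive density whose supremum is at most $C$ times its infimum.

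The density $k(y,y')$ of $K$ is $\rho$ times the mean number of downward passages of $X$ through $x-y'$ after a jump from $x-y$ and before the next jump from $(0,x)$. Let $N$ be the mean number of entrances into $(0,\infty)$ made by $X$, started from $0$, before its first jump from $(0,x)$. Two of the passages just mentioned are separated by an entrance, so $k\le\rho(1+N)$. Note that $\P(B\ge1)>0$, and that an entrance point exceeds $1/2$ with probability at least $1/2$.

If $x\le1/2$, these remarks give $k\ge\rho e^{-x}(\P(B\ge1)+e^{-x}N/2)\ge c\rho(1+N)$, and the claim follows.

Let now $1/2<x\le x_0$. After an entrance, $X$ returns to $0$ without jumping from $(0,x)$ with probability at most $p=(1+e^{-\rho/2})/2$. Hence $N\le\rho/(1-\rho p)\le C$ and $k\le C\rho$. On the other hand, with probability at least $c\rho$, a jump has size at least $1$ and the next jump from $(0,x)$ occurs after less than half a time unit spent in $(0,x)$. In that case $Y_{i+1}\le\max(Y_i-1/2,1/2)$. After $j_0-1$ such steps the chain is in $[0,1/2]$, and $k(y,y')\ge\rho e^{-x_0}\P(B\ge1)$ for $y\le1/2$. So the density of $K^{j_0}$ is $\asymp\rho^{j_0}$, which proves the claim.

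By Jentzsch's theorem (the Perron--Frobenius theorem for positive kernels), $K^{j_0}$ has a positive bounded eigenfunction $\psi$, unique up to a factor. The claim gives $\sup\psi\le C\inf\psi$. By uniqueness, $K\psi=q\psi$ for some $q>0$. The Markov kernel $Pf=K(\psi f)/(q\psi)$ is such that $P^{j_0}$ has a density $\asymp1/x$. By Doeblin's theorem, it has an invariant law $\nu$ and, for bounded $f\ge0$ and $j\ge j_0$,
$$
|P^jf(0)-\nu(f)|\le Ce^{-cj}\sup P^{j_0}f\le Ce^{-cj}\nu(f).
$$
Taking $f=(1-K1)/\psi$, we get $\P_x(\alpha=j)=\kappa q^j(1+O(e^{-cj}))$ with $\kappa=\psi(0)\nu(f)$. We also have $\P_x(\alpha\ge j)\asymp q^j$. It follows that $q<1$, that $\kappa\asymp1-q$ and, by Lemma~\ref{equal}, that $q$ is nondecreasing in $x$.

Finally, Lemma~\ref{gf} shows that $\eps/F(\rho z,x)-\kappa/(1-qz)$ is analytic in a disk of radius larger than $1/q$. As $x_0$ is arbitrary, this proves the statements on $\zeta_x$ and identifies $q$ and $\kappa$ with the quantities in Equation~\eqref{defq}.
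\end{proof}

\subsection{An auxiliary eigenvalue problem}

For $b\ge0$, the eigenvalues of the problem $-\psi''=y^2\psi$ on $[0,1]$, with $\psi'(0)=b\psi(0)$ and $\psi'(1)=-b\psi(1)$, are the zeros of the entire function of $y^2$
\begin{equation}
\label{defGb}
G_b(y^2)=\frac{1}{(1+b)^2}\Big((b^2-y^2)\frac{\sin y}{y}+2b\cos y\Big).
\end{equation}
This family extends continuously to the compact range $b\in[0,\infty]$, the value $b=\infty$ corresponding to Dirichlet conditions. By Sturm--Liouville theory, the zeros $y_1^2<y_2^2<\cdots$ of $G_b$ are real, nonnegative and simple. They are continuous in $b$. For $y>0$,
\begin{equation}
\label{Gbsin}
(1+b)^2G_b(y^2)=\frac{b^2+y^2}{y}\sin\Big(2\arctan\frac by-y\Big),
\end{equation}
so that $y_k=(k-1)\pi+2\arctan(b/y_k)\le k\pi$ when $b>0$.

The function $\Xi$ below is a decreasing bijection of $(0,\infty)$, and we define $\lambda(x)$ and $\chi(x)$ for $x>0$ by
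\begin{equation}
\label{deflambda}
\Xi(w)=\frac2w\arctan\frac\theta w,\qquad \Xi\big(\sqrt{\lambda(x)}\big)=x,\qquad \chi(x)=\frac{2\theta}{\theta^2+\lambda(x)} .
\end{equation}
Thus $x^2\lambda(x)=y_1^2$ for $b=\theta x$. If $\lambda=\theta^2\cot^2\varphi$ with $\varphi\in(0,\pi/2)$, then
\begin{equation}
\label{angle}
x=\frac2\theta\,\varphi\tan\varphi,\qquad \chi=\frac2\theta\sin^2\varphi\le x,\qquad x^2\lambda=4\varphi^2\asymp\min(\theta x,1).
\end{equation}
Since $\Xi'(w)=-(\Xi(w)+2\theta/(\theta^2+w^2))/w$, we have
\begin{equation}
\label{derivs}
\lambda'=-\frac{2\lambda}{x+\chi},\qquad
\chi'=\frac{2\lambda}{\theta^2+\lambda}\,\frac{\chi}{x+\chi}\in(0,1),\qquad
\lambda''=\frac{2\lambda(3+\chi')}{(x+\chi)^2}.
\end{equation}
In particular, $\lambda(x)/\lambda(x')$ lies between $x'/x$ and $(x'/x)^2$. Consequently, if $x'/x\to1$, the ratio of the values at $x'$ and $x$ of each of $\lambda$, $\chi$, $\lambda'$ and $\lambda''$ tends to $1$, uniformly in $\rho$.

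\subsection{Large service requirements}

\begin{lemma}
\label{large}
There exists $x_0$ such that, for $x\ge x_0$, $\rho\in(0,1)$ and $j\ge0$,
\begin{align}
\P_x(\delta=j)&=\kappa(x)q(x)^j\big(1+O(x^2e^{-cj/x^2})\big),\label{largea}\\
\kappa(x)&=\frac{Ae^{\theta x}}{x+\chi(x)}\,\frac{\lambda(x)}{\theta^2+\lambda(x)}\big(1+O(1/x)\big)\asymp\frac{\eps e^{\theta x}}{x(1+\theta x)^2},\label{largeb}\\
q(x)&=re^{-\sigma^2\lambda(x')/2},\quad\text{where}\quad x'=x+\frac{\gamma\theta^2}{\theta^2+\lambda(x)}+O(1/x).\label{largec}
\end{align}
\end{lemma}

\begin{proof}
The functions $F$ and $\Delta$ are defined for all $\rho\in[0,1]$. The compactness arguments below use this closed interval.

\smallskip
\emph{Step 1: a residue formula.} Let $0<\tau<\mu_0$. In the half-plane $\Re t\le\tau$ we have $\Delta(t)=t+O(1)$ for bounded $\zeta$, so the zeros of $\Delta$ stay in a bounded set. Suppose that these zeros $t_k$ are simple, that none lies on the line $\Re t=\tau$, and that $\zeta\neq\rho$. We invert the transform~\eqref{Wprop} and move the contour to this line. The residue of $e^{-tx}M(t)/(t^2\Delta(t))$ at $0$ is $-x/(\rho-\zeta)-\eps/(\rho-\zeta)^2$, which cancels the first two terms of $F$. Hence
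\begin{equation}
\label{residues}
F(\zeta,x)=(\rho-\zeta)^2\left(\sum_k\frac{M(t_k)e^{-t_kx}}{t_k^2\Delta'(t_k)}-\frac1{2\pi i}\int_{\tau-i\infty}^{\tau+i\infty}\frac{M(t)e^{-tx}}{t^2\Delta(t)}\,dt\right).
\end{equation}

\smallskip
\emph{Step 2: $\zeta$ away from $\zeta_*$.} Let $|\zeta|\le\zeta_*$. If $\Re t=\theta$ and $t\ne\theta$, then
\begin{equation}
\label{line}
|\rho+t|>\rho+\theta=\zeta_*M(\theta)\ge|\zeta M(t)|.
\end{equation}
Also $\Delta(\theta)=(\zeta_*-\zeta)M(\theta)$. So, if $\zeta\ne\zeta_*$, there is no zero on the line $\Re t=\theta$. Moving $\zeta$ to $0$ along a radius, we see by the argument principle that there is exactly one zero $t_1$ with $\Re t_1<\theta$, and that it is simple.

We have $M(t_1)\ne0$, since otherwise $t_1=-\rho$, where $M$ is positive. The quotient $(\rho-\zeta)/t_1=(\Delta(0)-\Delta(t_1))/t_1$ is continuous in $(\rho,\zeta)$. It does not vanish: if $\zeta=\rho$, then $\rho<1$, $t_1=0$ and the quotient is $-\eps$. Thus the coefficient of $e^{-t_1x}$ in Equation~\eqref{residues} is continuous and nonzero. We apply this equation near each point $(\rho,\zeta)$, with $\tau$ slightly larger than $\theta$; it extends to $\zeta=\rho$ by continuity. By compactness, for every $d>0$ there is $d'>0$ such that, for large $x$,
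\begin{equation}
\label{far}
|F(\zeta,x)|\ge ce^{-(\theta-d')x}\qquad\text{if }|\zeta|\le\zeta_*+d'\text{ and }|\zeta-\zeta_*|\ge d .
\end{equation}

\smallskip
\emph{Step 3: $\zeta$ near $\zeta_*$.} The equation $\Lambda(T(v))=\Lambda(\theta)+\sigma^2v^2/2$ defines a function $T(v)=\theta+v-\gamma v^2/2+O(v^3)$, analytic in a disk that does not depend on $\rho$. For
$$
\zeta=\zeta_*e^{-\sigma^2v^2/2},
$$
the points $T(v)$ and $T(-v)$ are zeros of $\Delta$. When $v=0$, the double zero $\theta$ is the only zero with $\Re t\le\theta$. Indeed, Equation~\eqref{line} excludes the rest of the line, and a zero with $\Re t<\theta$ would persist for small $v>0$ alongside $T(-v)$, contrary to Step~2. By compactness and Rouch\'e's theorem, there are $\eta\in(0,\mu_0-\theta_0)$ and $v_0>0$, independent of $\rho$, with the following property. For $|v|\le v_0$, the only zeros with $\Re t\le\theta+\eta$ are $T(\pm v)$, and $|\Delta|\ge c$ on the line $\Re t=\theta+\eta$. We shall decrease $v_0$ when necessary.

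The function $h(t)=(\rho+t)/M(t)$ is analytic in a fixed neighborhood of $[0,\theta_0]$, and $h(T(\pm v))=\zeta$. By Newton's interpolation formula,
$$
\rho-\zeta=h(0)-\zeta=D(v)\,T(v)T(-v),
$$
where $D(v)$ is the divided difference of $h$ at $0$, $T(v)$ and $T(-v)$. The function $D$ is even and analytic, and $D(v)=-V+O(v^2)$. At $t=T(v)$ we have $M/\Delta'=1/h'=-T'(v)/(\zeta\sigma^2v)$. So Equation~\eqref{residues} becomes
\begin{multline*}
F=\frac{D(v)^2}{\zeta\sigma^2v}\Big(T(v)^2T'(-v)e^{-T(-v)x}-T(-v)^2T'(v)e^{-T(v)x}\Big)\\
+O\big((\theta+|v|)^4e^{-(\theta+\eta)x}\big).
\end{multline*}
Write $T(\pm v)=(a\pm v)s_0$ and $T'(\mp v)=s_1e^{\pm vs_2}$, where $a,s_0,s_1,s_2$ are even analytic functions of $v$. Then $s_0$ and $s_1$ are $1+O(v^2)$, and $s_2=\gamma+O(v^2)$. With $\hat x=s_0x+s_2$, we have
\begin{equation}
\label{ax}
a=\theta-\gamma v^2/2+O(\theta|v|^2+|v|^4),\qquad \hat x=x+\gamma+O(x|v|^2).
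\end{equation}
Let $U=2D^2s_0^2s_1e^{-as_0x}/(\zeta\sigma^2)$. In view of Equation~\eqref{defA}, we obtain
\begin{equation}
\label{normal}
F=U\,(\Psi+R),\qquad \Psi=\frac{(a+v)^2e^{v\hat x}-(a-v)^2e^{-v\hat x}}{2v},
\end{equation}
with
$$
U=\frac{\eps\sigma^2}{A}e^{-\theta x+O(x|v|^2)},\qquad R=O\big((\theta+|v|)^4e^{-\eta x/2}\big).
$$
The functions $U$, $\Psi$ and $R$ are analytic in $v^2$, and real when $v^2$ is real.

\smallskip
\emph{Step 4: isolation of the pole.} Put $v=iy/x$ and $b=\theta x$. Let $y_*^2=(y_1^2+y_2^2)/2$, so that $y_*\le2\pi$ and $y_*^2-y_1^2\ge c$. Let $\mathcal D$ be the disk $|\zeta|\le\zeta_*\exp(\sigma^2y_*^2/(2x^2))$. For $|v|\le v_0$, we have $\zeta\in\mathcal D$ if and only if $\Re y^2\le y_*^2$.

Suppose first that $|y|\le5\pi$. Since $\Psi=(a^2+v^2)\sinh(v\hat x)/v+2a\cosh(v\hat x)$, and since $ax=b+O(1/x)$ and $\hat x/x=1+O(1/x)$, we have
\begin{equation}
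\label{scaled}
\frac{x(\Psi+R)}{(1+b)^2}=G_b(y^2)+O(1/x).
\end{equation}
We apply Rouch\'e's theorem and use the compactness of the family $(G_b)$. For large $x$, the left-hand side has exactly one zero $y^2$ in the region $\Re y^2\le y_*^2$, $|y|\le4\pi$. This zero is $y_1^2+O(1/x)$. Moreover, the modulus of the left-hand side is at least $c$ on the part of this region where $\Re y^2=y_*^2$.

Suppose next that $|y|\ge4\pi$, $\Re y^2\le y_*^2$ and $|v|\le v_0$. Then $\Re v^2\ge-|v|^2/4$, so we may choose the sign of $v$ so that $\Re v\ge|v|/2$. For small $v_0$ and large $x$, Equation~\eqref{ax} gives
$$
|a+v|\ge c(\theta+|v|),\qquad |a-v|\le2|a+v|,\qquad \Re(v\hat x)\ge|v|x/4\ge\pi,
$$
and we have $|U|\ge ce^{-\theta x-|v|x/8}$. The first term of $\Psi$ then dominates both the second term and $R$, so that
$$
|F|\ge ce^{-\theta x}(\theta+|v|)^2\,\frac{e^{|v|x/8}}{|v|}\ge ce^{-\theta x}\frac{(1+b)^2}{x}.
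$$
For large $x$, Equation~\eqref{far} gives the same lower bound in the rest of $\mathcal D$.

Thus $F(\cdot,x)$ has exactly one zero in $\mathcal D$, which must be $\zeta_x$, and $|F|\ge ce^{-\theta x}(1+b)^2/x$ on the boundary of $\mathcal D$. The radius of $\mathcal D$ is at least $\zeta_xe^{c/x^2}$. By Lemma~\ref{gf} and the residue theorem,
\begin{equation}
\label{cauchy}
\P_x(\delta=j)=\kappa(x)q(x)^j+O\Big(\frac{\eps xe^{\theta x}}{(1+b)^2}\,q(x)^je^{-cj/x^2}\Big).
\end{equation}
We have $\zeta\partial_\zeta=(2x^2/\sigma^2)\,\partial/\partial(y^2)$, and Equation~\eqref{scaled} may be differentiated by Cauchy's estimates. By Equation~\eqref{Gbsin} and compactness,
$$
-G_b'(y_1^2)=\frac{b^2+y_1^2+2b}{2y_1^2(1+b)^2}\asymp1 .
$$
It follows that
$$
\kappa(x)=\frac{Ae^{\theta x}\,(1+O(1/x))}{-2x(1+b)^2G_b'(y_1^2)}=\frac{Ae^{\theta x}y_1^2}{x(b^2+y_1^2+2b)}\big(1+O(1/x)\big).
$$
As $y_1^2=x^2\lambda(x)$, this is Equation~\eqref{largeb}. Equation~\eqref{largea} then follows from Equation~\eqref{cauchy}.

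\smallskip
\emph{Step 5: location of the pole.} Let $v=iw$ with $0<w\le2\pi/x$. Then $a^2+w^2\asymp\theta^2+w^2$, and Equation~\eqref{normal} gives
\begin{equation}
\label{realform}
\Psi+R=(a^2+w^2)\Big(\frac{\sin(w\Theta)}{w}+O(e^{-\eta x/2})\Big),\qquad \Theta=\frac2w\arctan\frac aw-\hat x .
\end{equation}
By Equation~\eqref{ax}, $a/w=\theta/w+\gamma w/2+O(\theta w+w^3)$. Taylor's formula and the inequality $2\theta w\le\theta^2+w^2$ give
$$
\arctan\frac aw=\arctan\frac\theta w+\frac{\gamma w^3}{2(\theta^2+w^2)}+O(w^2),
$$
and therefore
\begin{equation}
\label{Theta}
\Theta=\Xi(w)-x-\frac{\gamma\theta^2}{\theta^2+w^2}+O(1/x).
\end{equation}
Take $w^2=\lambda(x')$ with $|x'-x|\le|\gamma|+2$. Then $\Xi(w)=x'$ and $w^2=\lambda(x)(1+O(1/x))$, so that $\zeta\in\mathcal D$. On this interval $\Theta$ is bounded; it is at most $-1$ at one end and at least $1$ at the other. By Equation~\eqref{realform}, $F$ changes sign, so $\zeta_x=\zeta_*e^{\sigma^2\lambda(x')/2}$ for some $x'$ in the interval. At this point $\Theta=O(e^{-\eta x/2})$, and Equation~\eqref{Theta} yields Equation~\eqref{largec}.
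\end{proof}

From now on, $x_0\ge1$ is fixed as in Lemma~\ref{large}.

\section{Computation of the distribution}
\label{distributions}

For exponential service times, the parameters of Section~\ref{model} are
\begin{equation}
\label{mm1param}
\theta=\frac{1-\rho}2,\quad \sigma^2=\frac2{m^2},\quad \gamma=0,\quad r=\frac{\rho}{m^2},\quad A=\frac{2\eps}{m^2},\quad\text{with } m=\frac{1+\rho}2 .
\end{equation}
In this case all the poles are known, and their contributions can be summed.

\begin{proposition}
\label{mm1}
In the $M/M/1$-PS queue, we have for all $\rho\in(0,1)$ and $j\ge0$
\begin{equation}
\label{exact}
\P(\delta=j)=2(1-\rho)\rho^j\int_0^\infty\frac{w\,\exp\left(-\frac{2m}{w}\arctan\frac\theta w\right)}{(\theta^2+w^2)(m^2+w^2)^{j+1}(1+e^{-\pi m/w})}\,dw .
\end{equation}
In particular, the distribution of $\delta$ is a mixture of geometric distributions.
\end{proposition}

\begin{proof}
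Put $\zeta=m^2+w^2$, so that $\zeta-\rho=\theta^2+w^2$. With $\beta=1/(1+s)$, the transform~\eqref{Fhat} equals $(2\theta(s+\theta)+\theta^2-w^2)/((s+\theta)^2+w^2)$. Hence
$$
F(\zeta,x)=e^{-\theta x}\Big(2\theta\cos wx+(\theta^2-w^2)\frac{\sin wx}{w}\Big),
$$
which is a multiple of $G_{\theta x}(w^2x^2)$. Its zeros in $\zeta$ are therefore simple. They are given by $\Xi_k(w)=x$ with $w>0$ and $k\ge0$, where $\Xi_k(w)=\Xi(w)+k\pi/w$. By Equation~\eqref{Gbsin}, at such a zero
$$
-\partial_\zeta F=(-1)^ke^{-\theta x}(\theta^2+w^2)\frac{|\Xi_k'(w)|}{2w}.
$$
For fixed $x$, the ratio $|F|/|w|$ is bounded below on the circles $|w|=(n+\frac12)\pi/x$ with $n$ a large integer. The residue theorem thus gives
$$
\P_x(\delta=j)=\sum_{k\ge0}\left.\frac{(-1)^k\,2\eps\rho^j\,w\,e^{\theta x}}{(\theta^2+w^2)(m^2+w^2)^{j+1}|\Xi_k'(w)|}\right|_{w=\Xi_k^{-1}(x)} .
$$
We integrate against $e^{-x}dx$ and substitute $x=\Xi_k(w)$ in the term of index $k$. Since $1-\theta=m$, summing the series $\sum_k(-1)^ke^{-k\pi m/w}$ gives Equation~\eqref{exact}. Fubini's theorem applies because $\sum_ke^{-k\pi m/w}=O(1+w)$.
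\end{proof}

For general service times, the first pole alone gives the distribution with a very small error.

\begin{proposition}
\label{onepole}
Assume \emph{(H1)}. As $j\to\infty$, uniformly in $\rho\in(0,1)$,
$$
\P(\delta=j)=\E\big[\kappa(B)q(B)^j\big]\Big(1+O\big(e^{-cj^{1/3}}\big)\Big).
$$
\end{proposition}

\begin{proof}
Let $L=L_0j^{1/3}$, where the constant $L_0$ is chosen below. For $x\le2L$, Lemmas~\ref{small} and~\ref{large} give $\P_x(\delta=j)=\kappa(x)q(x)^j(1+O(e^{-cj^{1/3}}))$. It remains to show that the event $B>2L$ contributes little to either side, and we may assume that $\Bb(L)>0$.

For $x>2L$, Lemma~\ref{large} shows that $\P_x(\delta=j)$ and $\kappa(x)q(x)^j$ are at most $C\eps r^jxe^{\theta x}$. By (H1), the two contributions are at most
$$
C\eps r^j\sum_{k\ge0}(2L+k+1)e^{\theta(2L+k)}\Bb(2L+k)\le C\eps r^je^{\theta L}\Bb(L)\,Le^{-(\mu_0-\theta_0)L}.
$$
For large $j$, (H1) also gives $\Bb(2L)\le\Bb(L)/2$. By Lemma~\ref{large} and the bound $\lambda(x)\le\pi^2/x^2$,
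$$
\E\big[\kappa(B)q(B)^j;\,L<B\le2L\big]\ge c\,\eps r^je^{\theta L}\Bb(L)\,L^{-3}e^{-Cj/L^2}.
$$
The ratio of these two bounds is at most $CL^4\exp(Cj/L^2-(\mu_0-\theta_0)L)$, with $C$ independent of $L_0$. This is $O(e^{-cj^{1/3}})$ if $L_0$ is large enough.
\end{proof}

We now come to the main result. Every sequence of pairs $(\rho,j)$ with $j\to\infty$ has a subsequence to which one of its two parts applies.

\begin{proposition}
\label{main}
Let $\theta$, $\sigma$, $\gamma$, $r$ and $A$ be defined as in Section~\ref{model}.

\emph{(i)} Assume \emph{(H2)} and set $m=\mu-\theta$. Let $\varphi\in(0,\pi/2)$ be the solution of
\begin{equation}
\label{defphi}
(\varphi+\sin\varphi\cos\varphi)\tan^3\varphi=\frac{j\sigma^2\theta^3}{2m},
\end{equation}
and let $\xi=\frac2\theta\varphi\tan\varphi$ and $\chi=\frac2\theta\sin^2\varphi$. As $(1-\rho)j\to\infty$, uniformly in $\rho\in(0,1)$,
\begin{equation}
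\label{uniform}
\P(\delta=j)\sim\frac{\sqrt{2\pi}\,A\,\mu\,\ell(\xi)\cos^2\varphi}{\sqrt{m\big(3\xi+(3+2\cos^2\varphi)\chi\big)}}\;
r^j\exp\Big(-\frac m2(3\xi+\chi)+m\gamma\sin^2\varphi\Big).
\end{equation}

\emph{(ii)} Assume \emph{(H1)}. As $j\to\infty$, uniformly for $(1-\rho)j$ in any bounded set,
\begin{equation}
\label{geometric}
\P(\delta=j)\sim\E\left[\frac{(1-\rho)(\rho B)^j}{(1-\rho+\rho B)^{j+1}}\right].
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{onepole}, it suffices to evaluate $\E[\kappa(B)q(B)^j]$.

\smallskip
(i) We have $m\asymp1$. The function $\Phi(x)=mx+j\sigma^2\lambda(x)/2$ is strictly convex by Equation~\eqref{derivs}. Its derivative vanishes where $j\sigma^2\lambda(x)=m(x+\chi(x))$. By Equation~\eqref{angle}, this condition is Equation~\eqref{defphi}. So the minimum is at $\xi$, we have $\chi=\chi(\xi)$, and
\begin{equation}
\label{Phival}
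\Phi(\xi)=\frac m2(3\xi+\chi),\qquad \Phi''(\xi)=m\,\frac{3\xi+(3+2\cos^2\varphi)\chi}{(\xi+\chi)^2}\asymp\frac1\xi .
\end{equation}
From $j\lambda(\xi)\asymp\xi$ and Equation~\eqref{angle}, we get $\xi\asymp\min((\eps j)^{1/2},j^{1/3})\to\infty$. Moreover, $\Phi''\asymp1/\xi$ on $[\xi/2,2\xi]$. By convexity, for all $x>0$,
\begin{equation}
\label{convex}
\Phi(x)-\Phi(\xi)\ge c\,\Omega(x),\qquad \Omega(x)=\min\Big(\frac{(x-\xi)^2}{\xi},|x-\xi|\Big).
\end{equation}

Set $I(x)=\kappa(x)q(x)^je^{-\mu x}$ and
$$
I_0=\frac{A\cos^2\varphi}{\xi+\chi}\,r^je^{-\Phi(\xi)+m\gamma\sin^2\varphi}.
$$
Suppose that $x-\xi=O(\sqrt\xi)$. In Equation~\eqref{largec} we then have $x'-x=\gamma\sin^2\varphi+o(1)$, and $j\sigma^2\lambda'/2=-m+o(1)$ between $x$ and $x'$. Also $\Phi''\sim\Phi''(\xi)$ between $\xi$ and $x$. Lemma~\ref{large} therefore gives, uniformly in any such window,
\begin{equation}
\label{window}
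I(x)\sim I_0\,e^{-\Phi''(\xi)(x-\xi)^2/2}.
\end{equation}

We next show that, for all $x>0$,
\begin{equation}
\label{domination}
I(x)\le CI_0\,e^{-c\,\Omega(x)}.
\end{equation}
For $x\ge x_0$, Lemma~\ref{large} gives $I(x)\le CI_0\max(1,\xi/x)^3e^{\Phi(\xi)-\Phi(x')}$ with $x'=x+O(1)$. Equation~\eqref{convex} then yields Equation~\eqref{domination}; the power of $\xi/x$ is absorbed because $\Omega(x)\ge\xi/4$ for $x\le\xi/2$. For $x\le x_0$, note that $1-q(x_0)\asymp\kappa(x_0)\asymp\eps$. As $\eps j\to\infty$, we eventually have $q(x)\le q(x_0)\le j/(j+1)$. The function $q\mapsto(1-q)q^j$ increases on $[0,j/(j+1)]$, so Lemma~\ref{small} gives $I(x)\le CI(x_0)$. Hence Equation~\eqref{domination} holds in this range too.

We have to integrate $I$ against the measure $e^{\mu x}\P(B\in dx)$. The mass of $(k,k+1]$ for this measure is
$$
\ell(k)-\ell(k+1)+\mu\int_k^{k+1}\ell(x)\,dx\sim\mu\,\ell(k)\qquad(k\to\infty).
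$$
This mass is equivalent to $\mu\ell(\xi)$ when $k-\xi=O(\sqrt\xi)$. By Potter's bounds, it is at most $C\ell(\xi)\max(\frac{k+1}{\xi},\frac{\xi}{k+1})^C$ for all $k\ge0$. We sum over $k$ and use Equations~\eqref{window} and~\eqref{domination}. Dominated convergence in the variable $(k-\xi)\sqrt{\Phi''(\xi)}$ gives
$$
\E\big[\kappa(B)q(B)^j\big]\sim\mu\,\ell(\xi)\,I_0\sqrt{\frac{2\pi}{\Phi''(\xi)}} .
$$
By Equation~\eqref{Phival}, this is Equation~\eqref{uniform}.

\smallskip
(ii) Here $\eps\to0$, and the constants may depend on the bound on $\eps j$. Let $q_0(x)=\rho x/(\eps+\rho x)$. The right-hand side of Equation~\eqref{geometric} is $\E[(1-q_0(B))q_0(B)^j]$. Restricting $B$ to a compact subset of $(0,\infty)$ shows that it is at least $c\eps$.

Fix $x_1\ge x_0$. For $x>x_1$, both $\kappa(x)$ and $1-q_0(x)$ are at most $C\eps e^{\theta_0x}$. So the event $B>x_1$ contributes at most $C\eps\,\E[e^{\theta_0B};B>x_1]$ to each of the two expectations. This is an arbitrarily small multiple of $\eps$ if $x_1$ is large.

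For $x\le x_1$, put $u=(\zeta-\rho)x$. By Equation~\eqref{Wprop}, $F=\eps-u+O(|u|^2)$ in the complex disk $|u|\le1$, with a constant depending only on $x_1$. By Lemma~\ref{small}, $\zeta_x$ is the first real zero to the right of $\rho$. It thus corresponds to $u=\eps+O(\eps^2)$, and $\partial_uF=-1+O(\eps)$ at this point. Hence
$$
q=q_0\big(1+O(\eps(1-q_0))\big),\qquad \kappa=(1-q_0)\big(1+O(\eps)\big).
$$
As $\eps j$ is bounded, we obtain
$$
\big|\kappa q^j-(1-q_0)q_0^j\big|\le C\eps\big((1-q_0)+j(1-q_0)^2\big)q_0^j\le\frac{C\eps}{j}=o(\eps),
$$
and Equation~\eqref{geometric} follows.
\end{proof}

\section{Accuracy of the fixed load formula}
\label{accuracy}

Assume (H2) and let $m=\mu-\theta$. For a fixed load, $\varphi$ tends to $\pi/2$ as $j\to\infty$, and we shall see that Equation~\eqref{uniform} reduces to $\P(\delta=j)\sim p_j$, where
$$
p_j=\frac{A\mu}{\theta^2}\sqrt{\frac{2}{3m}}\;\omega^{\frac52}\,\ell\Big(\frac\pi\omega\Big)\,r^j\exp\Big(\frac{2m}\theta+m\gamma-\frac{3\pi m}{2\omega}\Big),\qquad
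\omega=\Big(\frac{\pi m}{j\sigma^2}\Big)^{\frac13}.
$$
For exponential service times, Equation~\eqref{mm1param} gives $\omega=m(\pi/(2j))^{1/3}$ and $A/\theta^2=8/(\eps m^2)$. In that case $p_j$ is exactly the right-hand side of Equation~\eqref{GQformula}.

\begin{corollary}
\label{threshold}
Assume \emph{(H2)}. Let $j\to\infty$ and let $\rho\in(0,1)$ vary with $j$ in such a way that $j(1-\rho)^{9/2}\to\tau\in[0,\infty]$. Then
$$
\frac{\P(\delta=j)}{p_j}\longrightarrow\exp\big(-\Gamma\tau^{-\frac23}\big),\qquad
\Gamma=\frac23\,\pi^{\frac23}\mu^{\frac53}\big(\E B^2\big)^{\frac73},
$$
where the limit is $0$ for $\tau=0$ and $1$ for $\tau=\infty$. In particular, along any sequence with $j\to\infty$, we have $\P(\delta=j)\sim p_j$ if and only if $j(1-\rho)^{9/2}\to\infty$.
\end{corollary}

\begin{proof}
We have $\Xi(w)=\pi/w-2/\theta+f(w)$, where
$$
f(w)=\frac2\theta\Big(1-\frac\theta w\arctan\frac w\theta\Big)>0,\qquad f(w)\sim\frac{2w^2}{3\theta^3}\quad\text{as }\frac w\theta\to0 .
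$$
The number $\Phi(\xi)$ is the minimum of $j\sigma^2w^2/2+m\,\Xi(w)$, attained at $w_*=\theta\cot\varphi$. The function $j\sigma^2w^2/2+\pi m/w$ has minimum $3\pi m/(2\omega)$, attained at $\omega$. Hence $Z=\Phi(\xi)+2m/\theta-3\pi m/(2\omega)$ satisfies
\begin{equation}
\label{sandwich}
mf(w_*)\le Z\le mf(\omega).
\end{equation}
By passing to subsequences, we only have to consider three cases.

Suppose that $j\eps^3\to\infty$, which is always so when $\tau>0$. Equation~\eqref{defphi} gives $\varphi\to\pi/2$, $w_*\sim\omega$ and $\omega/\theta\to0$. Then $\cos\varphi\sim\omega/\theta$, $\xi\sim\pi/\omega$ and $\chi=o(\xi)$, so Equation~\eqref{uniform} becomes $\P(\delta=j)\sim p_je^{-Z}$. By Equation~\eqref{sandwich},
$$
Z\sim\frac{2m\omega^2}{3\theta^3}\asymp\big(j\eps^{\frac92}\big)^{-\frac23}.
$$
This gives the result for $\tau=0$ and $\tau=\infty$. If $0<\tau<\infty$, then $\eps\to0$, and Equation~\eqref{thetaeps} shows that $Z\to\Gamma\tau^{-2/3}$.

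Suppose that $j\eps^3$ is bounded and $j\eps\to\infty$, so that $\tau=0$ and $\theta\to0$. Then $w_*/\theta=\cot\varphi\ge c$, and $Z\ge c/\theta$ by Equation~\eqref{sandwich}. Both $\xi$ and $1/\omega$ lie in $[1,C/\theta]$ for large $j$. Equation~\eqref{uniform} therefore gives $\P(\delta=j)/p_j\le C\theta^{-C}e^{-c/\theta}\to0$.

Suppose finally that $j\eps$ is bounded, so that again $\tau=0$ and $\theta\to0$. Then $j\log r=O(j\theta^2)\to0$ and $1/\omega=O(\theta^{-1/3})$. The factor $e^{2m/\theta}$ forces $p_j\to\infty$, and the ratio tends to $0$.
\end{proof}

For the $M/M/1$-PS queue, $\Gamma=\frac{16}3(\frac\pi2)^{2/3}\approx7.2$. The mean of $\delta$ is $\rho/(1-\rho)$, by Lemma~\ref{gf}. At high load, Equation~\eqref{GQformula} thus becomes accurate only when $j$ is large compared with the power $9/2$ of this mean. This accounts for the slow convergence reported in~\cite{GQ}.

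\section{Conclusion}
\label{conclusion}

For service time tails satisfying (H2), we have obtained the asymptotic distribution of the number of departures, or arrivals, seen by a tagged customer in the $M/G/1$-PS queue, uniformly in the load. A single angle $\varphi$, governed by $j(1-\rho)^3$, connects heavy traffic with fixed load, while the fixed load formula itself is correct only beyond the scale $(1-\rho)^{-9/2}$. For lighter tails satisfying (H1), Proposition~\ref{onepole} reduces the problem to one integral over the service requirement, which we have not evaluated in closed form. Heavy-tailed service times and batch arrivals are not covered by our results.

\begin{thebibliography}{99}

\bibitem{Asmussen} S.~Asmussen. \emph{Applied Probability and Queues}. Springer, second edition, 2003.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

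\bibitem{Borst} S.~C. Borst, O.~J. Boxma, J.~A. Morrison and R.~N\'u\~nez-Queija. The equivalence between processor sharing and service in random order. \emph{Oper. Res. Lett.}, 31:254--262, 2003.

\bibitem{Coffman} E.~G. Coffman, R.~R. Muntz and H.~Trotter. Waiting time distributions for processor-sharing systems. \emph{J. ACM}, 17:123--130, 1970.

\bibitem{EZ} R.~Egorova and B.~Zwart. Tail behavior of conditional sojourn times in processor-sharing queues. \emph{Queueing Systems}, 55:107--121, 2007.

\bibitem{Flatto} L.~Flatto. The waiting time distribution for the random order service $M/M/1$ queue. \emph{Ann. Appl. Probab.}, 7:382--409, 1997.

\bibitem{Grishechkin} S.~Grishechkin. On a relationship between processor-sharing queues and Crump--Mode--Jagers branching processes. \emph{Adv. Appl. Probab.}, 24:653--698, 1992.

\bibitem{GQ} F.~Guillemin and V.~Quintuna. On the sojourn of an arbitrary customer in an $M/M/1$ processor sharing queue. arXiv:1904.05654, 2019.

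\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{Kitaev} M.~Yu. Kitaev. The $M/G/1$ processor-sharing model: transient behavior. \emph{Queueing Systems}, 14:239--273, 1993.

\bibitem{Kleinrock} L.~Kleinrock. Time-shared systems: a theoretical treatment. \emph{J. ACM}, 14:242--261, 1967.

\bibitem{Lambert} A.~Lambert. The contour of splitting trees is a L\'evy process. \emph{Ann. Probab.}, 38:348--395, 2010.

\bibitem{LSZ} A.~Lambert, F.~Simatos and B.~Zwart. Scaling limits via excursion theory: interplay between Crump--Mode--Jagers branching processes and processor-sharing queues. \emph{Ann. Appl. Probab.}, 23:2357--2381, 2013.

\bibitem{MZ} M.~Mandjes and B.~Zwart. Large deviations of sojourn times in processor sharing queues. \emph{Queueing Systems}, 52:237--250, 2006.

\bibitem{Morrison} J.~A. Morrison. Response-time distribution for a processor-sharing system. \emph{SIAM J. Appl. Math.}, 45:152--167, 1985.

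\bibitem{OBG} M.~Olvera-Cravioto, J.~Blanchet and P.~Glynn. On the transition from heavy traffic to heavy tails for the $M/G/1$ queue: the regularly varying case. \emph{Ann. Appl. Probab.}, 21:645--668, 2011.

\bibitem{Ott} T.~J. Ott. The sojourn-time distribution in the $M/G/1$ queue with processor sharing. \emph{J. Appl. Probab.}, 21:360--378, 1984.

\bibitem{Yashkov} S.~F. Yashkov. A derivation of response time distribution for a $M/G/1$ processor-sharing queue. \emph{Problems Control Inform. Theory}, 12:133--148, 1983.

\bibitem{ZK} Q.~Zhen and C.~Knessl. Asymptotic expansions for the sojourn time distribution in the $M/G/1$-PS queue. arXiv:0902.1199, 2009.

\end{thebibliography}
\end{document}
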